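\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Eval}{\operatorname{Eval}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Six Rounds Suffice, Unless We Count the Queries:\\Randomized Envy-Free Cake Cutting in Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake can now be divided among $n$ agents without envy using polynomially many Robertson--Webb queries. The known protocols are, however, highly sequential: they shrink the unallocated cake again and again, and may settle only one agent at a time. We ask how many \emph{rounds} of simultaneous queries the problem requires.

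\medskip
We give randomized protocols for arbitrary normalized, nonnegative, additive, nonatomic valuations. They may report failure with small probability, but never return a wrong allocation. Six rounds and $\operatorname{poly}(n,\log(1/\eps))$ queries yield an exactly envy-free allocation of all but an $\eps$ fraction of the cake. Six rounds also yield a complete, exactly envy-free allocation, if the finite number of queries may depend on the valuations. When the numbers of queries and cuts must be bounded by a function of $n$, we determine the number of rounds for a complete envy-free allocation up to an additive constant. With polynomially many queries, $2\lfloor\log_2n\rfloor+2$ rounds suffice, and $2\lfloor\log_2n\rfloor-2$ rounds are necessary however large the bound, even for randomized protocols. Our key idea is to treat most of the cake as money and to spend all of it, so that the errors in two agents' payments differ only in proportion to how much those two agents disagree.
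\end{abstract}

\section{Introduction}\label{sec:intro}

How many times must we consult $n$ agents before we can divide a cake among them? The cake is an interval, the agents value its parts differently, and we want an \emph{envy-free} allocation, in which nobody prefers another agent's piece to her own. In the \emph{Robertson--Webb model} \cite{RW}, we learn about an agent by asking her to evaluate an interval or to mark off a given value.

The usual measure of a protocol is its number of queries. A protocol is \emph{finite} if this number is finite on every run, and \emph{bounded} if it is at most some function of $n$. This measure treats a questionnaire that everyone fills in at once in the same way as a conversation in which each question waits for the last answer. To tell the two apart, we group the queries into \emph{rounds}, where the queries of a round may depend only on answers from earlier rounds.

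\subsection{Previous Work}

Brams and Taylor \cite{BT} found a finite envy-free protocol for every $n$, and Aziz and Mackenzie \cite{AM} found a bounded one. Recently, the bound has fallen quickly. Ye and Bai \cite{YB} reduced it to $n^{O(1)}2^n$, and Psomas \cite{Ps} gave an elementary protocol with $2^{O(n\log n)}$ queries. Mackenzie and Suzuki \cite{MS} obtained a polynomial expected bound using randomness, which Farhadi and Hajiaghayi \cite{FH} improved. Aziz \cite{Az} then gave a deterministic protocol with $O(n^6\log n)$ queries. On the other side, $\Omega(n^2)$ queries are necessary \cite{Pr,FH}.

All these bounded protocols rely on \emph{domination}. They shrink the unallocated cake until some agent no longer cares who receives it, and then continue with fewer agents or fewer unsettled pairs. Since a step may settle only one agent or one pair, their analyses give no sublinear bound on the number of rounds.

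Rounds are better understood for weaker goals. Balkanski, Br\^anzei, Kurokawa, and Procaccia \cite{BBKP} showed that one simultaneous message from each agent is enough for proportionality and for approximate envy-freeness, but not for exact envy-freeness. Br\^anzei, Paparas, and Recker \cite{BPR} studied the tradeoff between rounds and queries for proportionality. For exact envy-freeness, we know of no published upper bound that is sublinear in $n$, and no published lower bound that grows with $n$.

\subsection{Our Results and Techniques}

We show that envy-free division needs very little interaction. Throughout, valuations are nonnegative, additive, nonatomic, and normalized so that the cake is worth $1$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n\ge2$ and $0<\eps<1/2$. For each of the following goals, there is a randomized Robertson--Webb protocol that, on every profile, achieves the goal with probability at least $1/2$ and otherwise reports failure:
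\begin{enumerate}
\item a complete allocation with envy at most $\eps$, in four rounds and $O(n^{15}\log^2(n/\eps))$ queries;
\item an exactly envy-free allocation whose unallocated cake is worth at most $\eps$ to every agent, in six rounds and $O(n^{15}\log^2(n/\eps))$ queries;
\item a complete, exactly envy-free allocation, in six rounds and finitely many queries, whose number depends on the valuations and the random choices;
\item a complete, exactly envy-free allocation, in $2\lfloor\log_2n\rfloor+2$ rounds and $O(n^{15})$ queries.
\end{enumerate}
\end{theorem}

Running $\lceil\log_2(1/\delta)\rceil$ copies side by side reduces the failure probability to $\delta$ without adding a round.

One would like the six rounds of (iii) together with the query bound of (iv). Our second theorem rules this out, and shows that (iv) is within four rounds of optimal.

\begin{theorem}\label{thm:lower}
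Let $n\ge4$, $q\ge1$, and $0<\delta<1$. There are a distribution over profiles, with piecewise-constant densities in $[1/2,3/2]$, and a number $\eps>0$ with
\[
\log(1/\eps)=O\bigl(q^2\log n\cdot(q\log n+\log(1/\delta))\bigr),
\]
such that the following holds. Suppose a deterministic or randomized protocol uses fewer than $2\lfloor\log_2n\rfloor-2$ rounds, at most $q$ queries, and at most $q$ cut points in its output. Then, with probability at least $1-\delta$, it fails to return an allocation with envy at most $\eps$ whose unallocated cake is worth at most $\eps$ to every agent.
\end{theorem}

Here $q$ may be any function of $n$, including a tower. For exact protocols that never return a wrong allocation, the assumption on cut points can be dropped (Appendix~\ref{app:cuts}).

Together, the theorems exhibit a threshold. With at least six but fewer than $2\lfloor\log_2n\rfloor-2$ rounds, goal (ii) costs $(\log(1/\eps))^{\Theta(1)}$ queries and cuts as $\eps\to0$. From $2\lfloor\log_2n\rfloor+2$ rounds on, its cost does not depend on $\eps$ at all. Table~\ref{tab} summarizes the exact problem. Note that our query exponent is larger than that of the best sequential protocols.

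\begin{table}[ht]
\centering\small
\begin{tabular}{cccc}
\toprule
Result & Setting & Queries & Rounds\\
\midrule
Ye--Bai \cite{YB} & Deterministic & $n^{O(1)}2^n$ & no sublinear bound\\
Mackenzie--Suzuki \cite{MS} & Randomized & $n^{O(1)}$ & no sublinear bound\\
Aziz \cite{Az} & Deterministic & $O(n^6\log n)$ & no sublinear bound\\
This paper & Randomized & finite & $6$\\
This paper & Randomized & $O(n^{15})$ & $2\lfloor\log_2n\rfloor+2$\\
This paper & Lower bound & any function of $n$ & $2\lfloor\log_2n\rfloor-2$\\
\bottomrule
\end{tabular}
\caption{Bounds for complete, exactly envy-free allocations.}\label{tab}
\end{table}

We start from the way Mackenzie and Suzuki \cite{MS} repair envy. They compute the payments that would remove envy if money were available \cite{HS}, and make these payments in cake, using random cuts. The errors are covered by advantages that scale with the agents' disagreement. Their repair leaves most of the available cake unspent, so domination is still needed to finish. We want a single set of payments to allocate everything, and this raises two challenges.

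\paragraph{Challenge \#1.} Alice and Bob may disagree only in the tenth digit, while Bob and Carol disagree only in the millionth. We have no time to visit these scales one after another, so one batch of queries must provide a sufficient advantage for every pair.

As in Ye and Bai \cite{YB}, we prune upfront and reserve separate witnesses for each pair. What we prune are the small cells on which the agents' values are most extreme. On the remaining cake, every pair disagrees at most $n$ times as much as on each of its many witnesses. Our pruning rule uses barycentric spanners \cite{AK}. It is close to a pairwise determinant rule of Farhadi and Hajiaghayi \cite{FH}, and like them we analyze it by exchangeability (see also \cite{GW}). To turn witnesses into advantages, we use the argument behind the isolation lemma \cite{MVV}; related perturbations appear in \cite{MS,FH}.

\paragraph{Challenge \#2.} Cake is imperfect money. If each agent measures out her own payment, the payments do not add up to the cake we have, and the error cannot simply go to one agent, since her identical twin would object.

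Our key observation is that the errors need not be small. They only need to be \emph{similar for similar agents}. We arrange the agents in a tree of depth at most $\log_2n$, in which similar agents are joined by paths of similar agents, and let each agent spread the error she sees evenly over her subtree. This takes two rounds per level. If a tiny rounding error is acceptable, every agent can instead mark a ruler in advance, and we carry out the whole process without further queries. The lower bound shows that, for exact answers and boundedly many queries, the two rounds per level are unavoidable.

\section{Preliminaries}\label{sec:prelim}

The cake is $[0,1]$, and $N$ is a set of $n$ agents. Agent $i$ has a nonatomic probability measure $V_i$. (If the total values are unknown, one extra round reveals them.) A \emph{piece} is a finite union of intervals, and we disregard single points. An \emph{allocation} $X=(X_i)_{i\in N}$ consists of disjoint pieces, its \emph{cut points} are the endpoints of their intervals other than $0$ and $1$, and its \emph{residue} is the unallocated cake. It is \emph{complete} if the residue is empty. It has \emph{envy at most} $\eps$ if $V_i(X_i)\ge V_i(X_j)-\eps$ for all $i,j$, and it is \emph{envy-free} if this holds with $\eps=0$.

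A protocol may ask two kinds of queries:
\begin{itemize}
\item $\Eval_i(x,y)$ returns $V_i([x,y])$.
\item $\Cut_i(x,a)$ returns the leftmost $y\ge x$ with $V_i([x,y])=a$, or $1$ if there is no such $y$.
\end{itemize}
In each round, the protocol submits a finite list of queries, chosen using its randomness and the answers from earlier rounds. Queries only gather information, and the allocation is announced after the last round. As usual, answers are exact real numbers and computation is free. Randomized protocols may draw uniform real numbers, and the valuations are fixed before these draws. We write $h=\lfloor\log_2n\rfloor$.

\section{The Protocol at a High Level}\label{sec:overview}

All four protocols in Theorem~\ref{thm:main} have the same three stages.

\paragraph{Stage 1.} In the first two rounds, we divide the cake into \emph{cells} that are small for everyone, and sample some random points. We then prune a few cells. The rest of the cake is the \emph{money} $Z$, and we rescale each valuation so that $Z$ is worth $1$. Pruning gives us a distance $d(i,j)$ that bounds how differently $i$ and $j$ value any cell of $Z$, or the part of a cell to the left of a \emph{typical} point. Almost all points of $Z$ are typical, including those we have not yet queried. We then order the cells so that disagreements cancel along the way. As a result, $i$ and $j$ agree to within $2n\,d(i,j)$ on every segment of $Z$ with typical endpoints, however long it is.

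\paragraph{Stage 2.} Without any queries, we distribute the pruned cake and promise agent $i$ an amount $p_i$ of money, where the promises sum to $1$. If money were perfect, $i$ would then prefer her share to $j$'s by a large multiple of $d(i,j)$.

\paragraph{Stage 3.} Each agent receives a block of $Z$ of roughly the promised size, and each parent in our tree hands a little of her block to each child. In the end, agent $i$ values her money at $p_i+f(i)$, where $|f(i)-f(j)|$ is a moderate multiple of $d(i,j)$. The advantages from Stage 2 absorb these differences. If $d(i,j)=0$, there is no advantage, but there is also nothing to absorb.

The protocols differ only in how a parent measures what she hands over. In (iv), she waits until the amount is known and cuts it exactly. In (i)--(iii), she marks a ruler in round 3, which introduces a rounding error. We tolerate this error in (i), trim it away in (ii), and share it among agents at distance zero in (iii).

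\section{Proof of the Main Theorem}\label{sec:proof}

Fix an integer $r\ge1$, which will be the number of digits on a ruler. We set
\[
\kappa=6n^2r,\quad L=2n^2\kappa,\quad W=4n^5L,\quad m=8n^2W,\quad s=256n^5rW,\quad \eta=\frac1{8n^2}.
\]

\subsection{Basic Facts}

We need three facts that have nothing to do with cake. The first underlies envy-free subsidies \cite{HS}.

\begin{lemma}\label{lem:cycles}
Let $\alpha_{ij}$ be real weights on the edges of the complete directed graph on $N$. If every simple cycle has weight at most $0$, then there are numbers $p_i$ with $p_i-p_j\ge\alpha_{ij}$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $p_i$ be the largest weight of a walk starting at $i$, possibly empty. This maximum exists because removing a cycle never decreases the weight.
\end{proof}

\begin{lemma}[Steinitz lemma, in the form of \cite{GS}]\label{lem:steinitz}
In a normed space of dimension $k$, any finite family of vectors of norm at most $1$ that sums to zero can be ordered so that all partial sums have norm at most $k$.
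\end{lemma}

\begin{lemma}\label{lem:tree}
For every pseudometric $d$ on $N$, there is a rooted tree on $N$ of depth at most $h$ such that, for all $i,j$, every edge $\{a,b\}$ on the path between $i$ and $j$ satisfies $d(a,b)\le n\,d(i,j)$.
\end{lemma}

\begin{proof}
We use union by size. By induction, we build such a tree of depth at most $\lfloor\log_2|T|\rfloor$ on every nonempty $T\subseteq N$. Let $|T|\ge2$, let $\Delta$ be the diameter of $T$, and let $a$ belong to a pair attaining it. Sort $T$ by distance from $a$. Two consecutive distances differ by at least $\Delta/n$, so $T$ splits into nonempty sets $T_1,T_2$ with $d(i,j)\ge\Delta/n$ for all $i\in T_1$ and $j\in T_2$. Name them so that $|T_2|\le|T|/2$, and make the root of the tree on $T_2$ a child of the root of the tree on $T_1$. The depth is as claimed. Pairs inside $T_1$ or $T_2$ are covered by induction. For the other pairs, every edge has length at most $\Delta\le n\,d(i,j)$.
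\end{proof}

\subsection{Pruning the Cells}\label{sec:prune}

In round 1, every agent $i$ answers $\Cut_i(0,k/m)$ for $k=1,\dots,m-1$. These marks divide $(0,1]$ into at most $nm$ cells of the form $(a,b]$, each worth at most $1/m$ to everyone. In the same round, we draw $s$ independent \emph{samples} from $\mu=\frac1n\sum_iV_i$. For each, we choose a uniform agent $i$ and a uniform $U\in[0,1]$, and ask $\Cut_i(0,U)$. In round 2, every agent evaluates $[0,x]$ for every mark and sample $x$.

For a point $x$ in a cell $(a,b]$, write
\[
I(x)=(a,x],\qquad v(x)=\bigl(V_i(I(x))\bigr)_{i\in N}\in\mathbb R^n.
\]
The \emph{candidates} are the samples and the right endpoints of the cells, so we know $v(x)$ for every candidate.

We now prune in $W$ steps. In step $t$, consider the candidates in the cells not yet pruned. Among the sets of such candidates whose vectors form a basis for the span of all their vectors, choose a set $B_t$ that maximizes the volume of the parallelepiped it spans. Break ties lexicographically by position on the cake. Then prune every cell that contains a point of $B_t$.

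Let $D$ be the union of the pruned cells, and let the money $Z$ be the union of the others. We prune at most $nW$ cells, so $V_i(D)\le1/(8n)$. Setting $u_i=V_i/V_i(Z)$, we have
\begin{equation}\label{eq:u}
V_i\le u_i\le2V_i,\qquad u_i(Z)=1,\qquad u_i(D)\le\frac1{4n}.
\end{equation}
Define
\[
K=\bigcap_{t=1}^W\Bigl\{\sum_{x\in B_t}c_xv(x):|c_x|\le1\Bigr\},
\]
and call $x\in Z$ \emph{typical} if $v(x)\in K$. By Cramer's rule and the maximality of $B_t$, every candidate considered in step $t$ has coefficients of absolute value at most $1$ in that basis. Hence, every candidate in $Z$ is typical. We next show that so are most other points.

\begin{lemma}\label{lem:typical}
The set $Z^{\rm bad}$ of atypical points of $Z$ satisfies $\mathbb E[\mu(Z^{\rm bad})]\le nW/(s+1)$.
\end{lemma}

\begin{proof}
Draw one more sample $x$, and imagine pruning with all $s+1$ samples. The samples are almost surely distinct, the procedure ignores their order, and it selects at most $nW$ points. Thus, $x$ belongs to some $B_t$ with probability at most $nW/(s+1)$.

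Suppose it does not. Deleting an unselected candidate changes neither the span nor the first optimal basis, so by induction on $t$, pruning with and without $x$ makes the same choices. If $x\in Z$, then $x$ is a surviving candidate of the imagined run, and is therefore typical.
\end{proof}

We measure the disagreement between two agents by the pseudometric
\[
d(i,j)=\max_{y\in K}\left|\frac{y_i}{V_i(Z)}-\frac{y_j}{V_j(Z)}\right|.
\]

\begin{lemma}\label{lem:witness}
For all $i,j$ and every step $t$, some $x\in B_t$ satisfies $|u_i(I(x))-u_j(I(x))|\ge d(i,j)/n$. In particular, $d(i,j)\le2n/m$.
\end{lemma}

\begin{proof}
The maximizing $y$ is a combination of the at most $n$ vectors $v(x)$, $x\in B_t$, with coefficients in $[-1,1]$. This gives the first claim. The second follows because $u_i(I(x))$ and $u_j(I(x))$ lie in $[0,2/m]$.
\end{proof}

We call such an interval $I(x)$ a \emph{witness} for $\{i,j\}$ from step $t$. Witnesses from different steps lie in different cells, so they are disjoint.

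Finally, we order the cells of $Z$, reading each cell from left to right. A \emph{segment} is the part of $Z$ between two points in this order. Let $G_i(x)$ be the $u_i$-value of the segment from the beginning of $Z$ to $x$. We count the beginning of $Z$ as typical.

\begin{lemma}\label{lem:order}
The cells of $Z$ can be ordered so that $|G_i(x)-G_j(x)|\le n\,d(i,j)$ for all $i,j$ and all typical $x$. Consequently, $u_i$ and $u_j$ differ by at most $2n\,d(i,j)$ on every segment with typical endpoints.
\end{lemma}

\begin{proof}
Consider the vectors $y\in\mathbb R^n$ with $y_i=y_j$ whenever $d(i,j)=0$, modulo multiples of the all-ones vector. This space has dimension at most $n-1$. On it, the least $\theta\ge0$ with $|y_i-y_j|\le\theta\,d(i,j)$ for all $i,j$ defines a norm. For typical $x$, the vector $(u_i(I(x)))_i$ lies in this space and has norm at most $1$. This applies to the whole cells of $Z$, whose vectors sum to the all-ones vector, that is, to zero. Order them by Lemma~\ref{lem:steinitz}. The cells before $x$ then contribute norm at most $n-1$, and $I(x)$ contributes at most $1$.
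\end{proof}

We fix this order. Since all cell values are known, one cut query finds the point with a given coordinate $G_i$. One evaluation per agent then reveals $v(x)$, and hence whether the point is typical.

\subsection{Setting the Payments}\label{sec:prices}

We now carry out Stage 2.

\begin{lemma}\label{lem:prices}
Without further queries, we can find a partition $(D_i)_{i\in N}$ of $D$ and numbers $p_i\ge3/(4n)$ with $\sum_ip_i=1$ such that
\[
u_i(D_i)+p_i\ge u_i(D_j)+p_j+L\,d(i,j)\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
We first create the advantage for a single pair, and then add up the results. Reserve $8n^3L$ pruning steps for each unordered pair, which is possible by the choice of $W$.

Fix a pair $\{a,b\}$ with $g=L\,d(a,b)>0$, and take one witness from each of its steps. After possibly swapping $a$ and $b$, at least half of these witnesses have $u_a-u_b\ge d(a,b)/n$. From them, form $n^2$ \emph{packets} of $4nL$ witnesses each, so that $u_a-u_b\ge4g$ on every packet. Arrange the packets in $n$ lists of length $n$. For $k=1,\dots,n$, let the bundle $C_k$ be the union of the first $\tau_k$ packets of list $k$, where the $\tau_k$ are independent and uniform in $\{0,\dots,n\}$.

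The \emph{welfare} of a bijection $\pi$ from agents to bundles is $\sum_iu_i(C_{\pi(i)})$. Let $M(i,k)$ be the largest welfare subject to $\pi(i)=k$. The difference $M(a,k)-M(b,k)$ equals $u_a(C_k)-u_b(C_k)$ plus a term that does not depend on $\tau_k$. It therefore grows by at least $4g$ whenever $\tau_k$ grows by one, and it lies in $(-2g,2g)$ with probability at most $1/(n+1)$. By a union bound, we can fix the bundles so that
\begin{equation}\label{eq:isolate}
|M(a,k)-M(b,k)|\ge2g\qquad\text{for every }k.
\end{equation}

Let $\pi$ have maximum welfare, and define
\[
\alpha_{ij}=u_i(C_{\pi(j)})-u_i(C_{\pi(i)})+g\cdot\mathbf 1\bigl[\{i,j\}=\{a,b\}\bigr].
\]
Consider a simple cycle. Without the terms $g$, its weight is the change in welfare when each agent on it takes her successor's bundle, which is at most $0$. If the cycle contains the edge $a\to b$, the new bijection gives bundle $k=\pi(b)$ to $a$. As $M(b,k)$ is the maximum welfare, \eqref{eq:isolate} shows that the change is at most $-2g$. The same holds for the edge $b\to a$. The terms $g$ add at most $2g$, so Lemma~\ref{lem:cycles} applies. It gives payments under which nobody is envious, and under which $a$ and $b$ each have an advantage of at least $g$ over the other.

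Do this for every pair at positive distance. Give the unused part $D'$ of $D$ to an agent $i$ who maximizes $u_i(D')$, with a payment of $-u_i(D')$ to her and $0$ to everyone else. This also creates no envy. Adding all bundles and all payments yields the stated inequalities, and they persist when we shift the payments equally so that they sum to $1$. They imply $p_j-p_i\le u_i(D)\le1/(4n)$ by \eqref{eq:u}. Averaging over $j$ gives $p_i\ge3/(4n)$.
\end{proof}

\subsection{Spending the Money}\label{sec:pay}

We now enter Stage 3. Fix the tree of Lemma~\ref{lem:tree}, and let $N_j$ consist of $j$ and her descendants. For $T\subseteq N$, write $p(T)=\sum_{i\in T}p_i$.

\paragraph{Blocks and slots.} We want every subtree to start slightly short of money, so that all transfers go from parent to child. Let $t_j$ be $p_j$, plus $\eta$ for each child of $j$, minus $\eta$ if $j$ is not the root. Then $\sum_{j\in N}t_j=1$, and $\sum_{i\in N_j}t_i=p(N_j)-\eta$ unless $j$ is the root.

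Number the agents $1,\dots,n$, and split $Z$ into consecutive \emph{blocks} $Y_1,\dots,Y_n$. For $j<n$, block $Y_j$ ends at the first right endpoint of a cell where $G_1\ge t_1+\dots+t_j$. At that point, $G_1$ exceeds this sum by at most $2/m$, and every $G_i$ is within $2n^2/m$ of $G_1$ by Lemmas~\ref{lem:witness} and~\ref{lem:order}. Hence,
\begin{equation}\label{eq:block}
|u_i(Y_j)-t_j|\le8n^2/m\qquad\text{for all }i,j.
\end{equation}
In particular, $u_j(Y_j)\ge1/(2n)>3n\eta$. We write $Y(T)=\bigcup_{i\in T}Y_i$.

Inside each block $Y_c$, we designate $n$ consecutive \emph{slots} of width $3\eta$ in the coordinate $G_c$. Each child of $c$ gets a slot, and one more is $c$'s \emph{spare} slot. Every slot has an independent random \emph{start} $U$, uniform in its first third. A segment is \emph{drawn from} the slot if $c$ cuts its endpoints at coordinates of the form $U+o$, with \emph{offsets} $o\in[0,2\eta]$. Segments drawn from different slots are disjoint. Whenever a segment that we use has an atypical endpoint, we stop and report failure.

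\paragraph{Transfers.} Suppose we have a way to measure with accuracy $\gamma\ge0$. By this we mean a rule that, given $a\in[0,2\eta)$, chooses the offsets of at most $r$ disjoint segments whose total $u_c$-value lies in $[a-\gamma,a]$. We describe two such rules in Section~\ref{sec:count}.

For the root $c$, set $H_c=Z$ and $f(c)=0$. Going down the tree, for each child $j$ of an agent $c$, let
\[
a_j=p(N_j)+|N_j|f(c)-u_c(Y(N_j)).
\]
Draw a piece $A_j\subseteq Y_c$ from $j$'s slot with $a_j-\gamma\le u_c(A_j)\le a_j$, and set
\[
H_j=Y(N_j)\cup A_j,\qquad f(j)=f(c)+\frac{u_j(H_j)-u_c(H_j)}{|N_j|}.
\]
Thus, $H_j$ is the money held by $j$'s subtree, and $f(j)$ is the surplus per member as $j$ sees it. Agent $c$'s own money is
\[
Z_c=H_c\setminus\bigcup_{j\text{ child of }c}H_j.
\]
The pieces $Z_c$ partition $Z$.

We also allow an optional \emph{final step}, in which each agent may give up one segment drawn from her spare slot. The segment goes to the residue or to another agent, and nobody receives more than one. Before or after this step, we define
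\[
X_j=D_j\cup Z_j,\qquad e_j=u_j(Z_j)-p_j-f(j),
\]
using the current $Z_j$. We call $e_j$ the \emph{rounding error} of $j$.

Every $H_k$ and every $Z_k$ is obtained by adding and removing at most $3nr$ segments. Unless we have failed, their endpoints are typical. By Lemma~\ref{lem:order}, each such piece $P$ satisfies
\begin{equation}\label{eq:kappa}
|u_i(P)-u_j(P)|\le\kappa\,d(i,j)\qquad\text{for all }i,j.
\end{equation}
In particular, whenever $j$ is a child of $c$,
\begin{equation}\label{eq:edge}
|f(j)-f(c)|\le\kappa\,d(j,c).
\end{equation}

\begin{lemma}\label{lem:transfer}
As long as we have not failed, every requested amount satisfies $\eta/2\le a_j\le3\eta/2$. After all transfers and before the final step, $|e_c|\le n\gamma$ for every $c$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:edge} along the path from the root to $c$, Lemma~\ref{lem:witness} gives $|f(c)|\le2n^2\kappa/m$. Together with \eqref{eq:block}, this gives $|a_j-\eta|\le(2n^3\kappa+8n^3)/m\le\eta/2$, since $m=64n^9\kappa$.

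Let $\theta_j=a_j-u_c(A_j)\in[0,\gamma]$, and let $\theta_j=0$ for the root. By the definitions of $a_j$ and $f(j)$,
\[
u_c(H_j)=p(N_j)+|N_j|f(c)-\theta_j,\qquad u_j(H_j)=p(N_j)+|N_j|f(j)-\theta_j.
\]
The second identity also holds for the root. Take it for $c$, and subtract the first identity for each child $j$ of $c$. This gives $e_c=-\theta_c+\sum_j\theta_j$.
\end{proof}

We can now see that only the rounding errors can cause envy.

\begin{lemma}\label{lem:advantage}
If we have not failed, then before or after the final step,
\[
u_i(X_i)-u_i(X_j)\ge d(i,j)+e_i-e_j\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
The path between $i$ and $j$ has fewer than $n$ edges, each of length at most $n\,d(i,j)$. By \eqref{eq:edge}, $|f(i)-f(j)|\le n^2\kappa\,d(i,j)$. Using \eqref{eq:kappa} for $Z_j$, we get
\begin{align*}
u_i(Z_i)-u_i(Z_j)&\ge u_i(Z_i)-u_j(Z_j)-\kappa\,d(i,j)\\
&\ge p_i-p_j+e_i-e_j-(n^2+1)\kappa\,d(i,j).
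\end{align*}
Lemma~\ref{lem:prices} gives $u_i(D_i)-u_i(D_j)\ge p_j-p_i+L\,d(i,j)$. Add the two inequalities, and note that $L-(n^2+1)\kappa\ge1$.
\end{proof}

\begin{lemma}\label{lem:fail}
Suppose the offsets in the final step depend only on the outcome of the transfers. Then the probability that we use an atypical endpoint is at most $1/4$.
\end{lemma}

\begin{proof}
Condition on the first two rounds. Reveal the starts of the slots from the root downward, with the spare slots last. The offsets used in a slot depend only on starts revealed earlier. Given those, each endpoint used in a slot of $c$ has a coordinate $G_c$ that is uniform on an interval of length $\eta$. It is therefore atypical with probability at most
\[
u_c(Z^{\rm bad})/\eta\le16n^3\mu(Z^{\rm bad}).
\]
We use at most $4nr$ such endpoints. By Lemma~\ref{lem:typical}, the overall probability is at most $64n^4r\cdot nW/(s+1)\le1/4$.
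\end{proof}

\subsection{Rounds and Query Complexity}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two rounds use $O(n^2m+ns)=O(n^{15}r^2)$ queries. We now specify how transfers are measured.

\medskip
\emph{Part (iv): exact cuts.} Set $r=1$ and $\gamma=0$, and draw $A_j$ with offsets $0$ and $a_j$. The agents at depth $t$ cut the transfers for all their children in round $2t+3$, and everyone evaluates these cuts in round $2t+4$. This determines $f$ at depth $t+1$, and hence the amounts for the next round. Parents have depth at most $h-1$, so we finish by round $2h+2$, after $O(n^2)$ further queries. We skip the final step. All rounding errors are zero by Lemma~\ref{lem:transfer}, so $X$ is complete and envy-free by Lemma~\ref{lem:advantage}. Lemma~\ref{lem:fail} bounds the failure probability.

\medskip
\emph{Rulers.} For the other parts, fix an integer base $b\ge2$. In round 3, each parent $c$ marks a \emph{ruler} in the slot of each child. Beginning at the start of the slot, the ruler consists of $r$ consecutive runs, where run $t$ has $b-1$ consecutive segments of $u_c$-value $2\eta b^{-t}$ each. Its total value is less than $2\eta$, so it fits. In round 4, everyone evaluates all the marks. These two rounds use $O(n^2rb)$ queries.

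To measure an amount $a$, take from run $t$ as many initial segments as the $t$th base-$b$ digit of $a/(2\eta)$. This yields at most $r$ segments and has accuracy $\gamma=2\eta b^{-r}$. All values needed for the transfers are known, so we perform them without further queries. Writing $\zeta=n\gamma$, we obtain a complete allocation with $|e_j|\le\zeta$ for all $j$. Note that only the marks we use need to be typical.

\medskip
\emph{Part (i).} Take $b=2$ and $r=\lceil\log_2(16n^3/\eps)\rceil$, and stop after round 4. By Lemma~\ref{lem:advantage} and $V_i(Z)\le1$, the envy is at most $2\zeta\le\eps$.

\medskip
\emph{Part (ii).} Continue from (i). In round 5, each agent $j$ draws from her spare slot a segment with offsets $0$ and $e_j+\zeta\in[0,2\zeta]$, and we put it in the residue. In round 6, everyone evaluates these cuts. All rounding errors now equal $-\zeta$, so the allocation is envy-free by Lemma~\ref{lem:advantage}.

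Since the start of the spare slot is uniform on an interval of length $\eta$, any fixed point of $Z$ enters the residue with probability at most $2\zeta/\eta$. The residue thus has expected value at most $2\zeta/\eta$ to each agent. By Markov's inequality, it is worth more than $\eps$ to someone with probability at most $2n\zeta/(\eta\eps)=4n^22^{-r}/\eps\le1/4$. We detect this in round 6 and report failure. With Lemma~\ref{lem:fail}, the total failure probability is at most $1/2$.

\medskip
\emph{Part (iii).} Take $r=1$. After round 2, we know $d$. Let $\sigma$ be its smallest positive value, or $1$ if there is none, and choose $b$ so large that $2\zeta\le\sigma$ and $2n\zeta\le\eta$. This is the only choice that makes the number of queries unbounded.

The relation $d(i,j)=0$ partitions the agents into classes. Consider a class $j_1,\dots,j_k$ with $k\ge2$, and let $\bar e$ be its average rounding error. In round 5, agent $j_t$ draws from her spare slot a segment with offsets $0$ and
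\[
\eta+\sum_{l\le t}(e_{j_l}-\bar e)\in[0,2\eta],
\]
and gives it to $j_{t+1}$, where $j_{k+1}=j_1$. In round 6, everyone evaluates these cuts. If they are typical, all members of the class agree on these segments by Lemma~\ref{lem:order}, so all their rounding errors become $\bar e$. Thus, $e_i=e_j$ within a class, while $e_i-e_j\ge-2\zeta\ge-d(i,j)$ across classes. By Lemma~\ref{lem:advantage}, the complete allocation $X$ is envy-free.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The idea is to place the agents in a balanced binary hierarchy of groups, in which each group agrees far more closely than its parent does. Consider the last border created between two groups of the same depth. At least one of them did not make this cut. That group needs one round to learn what it has received, and another to share it between its two halves. This creates a border one level deeper, two rounds later.

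Most of the work goes into cuts that are very close to earlier cuts, and thus only partly new. We handle these by giving each group noise at many scales, and arguing at a scale where any two points are either nearly equal or far apart.

By fixing the protocol's randomness, we may assume it is deterministic. By adding empty rounds, we may assume it has exactly $R=2h-3$ rounds.

\subsection{The Hard Profiles}

The set $N$ is the \emph{group} of depth $0$. Each group of depth $k<h$ splits as evenly as possible into two groups of depth $k+1$. All these groups are nonempty. Set
\[
P=3q+2,\qquad J=(h-1)P^2,\qquad \frac1\lambda=\left\lceil\frac{32n^5P^6(4n+1)^{2P}}{\delta}\right\rceil,\qquad\eps=\frac{\lambda^{J+1}}2.
\]
Then $\log(1/\eps)$ is as claimed. For $1\le k\le h-1$, the \emph{scales of depth $k$} are the integers $\ell$ with $(k-1)P^2<\ell\le kP^2$. A \emph{tent} of scale $\ell$ is a function
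\[
T(x)=\max\{0,\,1-|x-g|/\lambda^\ell\},
\]
where $g\in(0,1)$ is a multiple of $\lambda^\ell$.

For each group $S$ of depth $k\in\{1,\dots,h-1\}$, each scale $\ell$ of depth $k$, and each tent $T$ of scale $\ell$, draw $\xi_{S,T}$ independently and uniformly from $[0,\lambda^\ell/(2J)]$. The \emph{noise} of $S$ is $\sum_T\xi_{S,T}T$. Let $F_S(x)$ be $x$ plus the noise of $S$ and of its ancestors. Let $F_i(x)=V_i([0,x])$ be $x$ plus the noise of all groups containing $i$.

Each of the $J$ scales contributes a slope of at most $1/(2J)$ in absolute value, and vanishes at $0$ and $1$. Hence, all these functions have slopes in $[1/2,3/2]$, and the valuations are normalized. Moreover, if $\ell$ is a scale of the depth of $S$, then
\begin{equation}\label{eq:close}
0\le F_i-F_S\le\lambda^{\ell+1}/2\qquad\text{for every }i\in S.
\end{equation}

\subsection{Unseen Noise}

We list the \emph{points} of a run, with repetitions, in the following order: $0$ and $1$; the positions named in the queries of round 1; the answers to the cut queries of round 1; the positions named in round 2; and so on; and finally the cut points of the output. There are at most $P$ points. Answers from round $t$ and positions named in round $t+1$ have \emph{time} $t$. The points $0$ and $1$ have time $0$, and the cut points of the output have time $R$.

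Fix a group $S$ with noise and an index $1\le t\le R+1$, and consider the moment just before the members of $S$ answer round $t$. A point is \emph{available at $(S,t)$} if it has time at most $t-1$, or is an answer in round $t$ by an agent outside $S$. A tent is \emph{unseen at $(S,t)$} if it vanishes at every position named in or returned by a query to a member of $S$ before round $t$. A \emph{form at $(S,t)$} is an expression
\[
\Phi=\sum_xc_xF_S(x)+\sum_ac'_a\,a,
\]
where $x$ ranges over the available points, $a$ ranges over the amounts requested by the cut queries of round $t$, and all coefficients are integers in $[-2n,2n]$. Its \emph{load} on a tent $T$ is $\sum_xc_xT(x)$.

The next lemma says that the protocol cannot cancel noise that it has not seen.

\begin{lemma}\label{lem:generic}
With probability at least $1-\delta$, the following holds for all $S$ and $t$, and all scales $\ell$ of the depth of $S$. If a form $\Phi$ at $(S,t)$ has load at least $1/4$ in absolute value on an unseen tent of scale $\ell$, then $|\Phi|>2n^2P\lambda^{\ell+1}$.
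\end{lemma}

\begin{proof}
Fix $S$, $t$, $\ell$, and the coefficients, indexed by position in the lists of points and queries. There are at most $n^2P^2(4n+1)^{2P}$ such choices. For a tent $T$ of scale $\ell$, let $E_T$ be the event that $T$ is unseen and has load at least $1/4$ in absolute value.

Fix all random variables except $\xi=\xi_{S,T}$, and suppose $T$ is unseen for some value of $\xi$. Changing $\xi$ changes $F_i$ only for $i\in S$, and only where $T>0$. Since every $F_i$ remains strictly increasing, induction on the rounds shows that no answer before round $t$ changes. Consequently, neither the available points nor the amounts requested in round $t$ change. Thus, $E_T$ does not depend on $\xi$, and on $E_T$, the form is an affine function of $\xi$ whose slope is the load. It follows that
\[
\Pr\bigl[E_T\text{ and }|\Phi|\le2n^2P\lambda^{\ell+1}\bigr]\le\frac{16n^2P\lambda^{\ell+1}}{\lambda^\ell/(2J)}\Pr[E_T]=32n^2PJ\lambda\Pr[E_T].
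\]
At most two tents of scale $\ell$ are positive at any point, so $\sum_T\Pr[E_T]\le2P$. Using $J\le nP^2/2$, the total probability of a violation is at most $32n^5P^6(4n+1)^{2P}\lambda\le\delta$.
\end{proof}

From now on, we assume the conclusion of Lemma~\ref{lem:generic}, and suppose for contradiction that the protocol succeeds. Giving its residue to any one agent yields a complete allocation $X$ with envy at most $2\eps=\lambda^{J+1}$, all of whose cut points are in our list.

\subsection{Two Rounds per Level}

For each depth $k\in\{1,\dots,h-1\}$, choose a scale $\ell=\ell_k$ of depth $k$ such that no distance between two points lies in $(\lambda^{\ell+1},2\lambda^\ell]$. This is possible because there are fewer than $P^2/2$ distances, and each rules out at most two of the $P^2$ scales.

At this scale, the points fall into \emph{clusters} of diameter at most $\lambda^{\ell+1}$, separated by \emph{gaps} longer than $2\lambda^\ell$. Each gap belongs to a single agent under $X$. The \emph{founder} $x_C$ of a cluster $C$ is its first point in our list, and the \emph{time} of $C$ is the time of its founder. A cluster is \emph{inner} if it contains neither $0$ nor $1$. An inner cluster is a \emph{$j$-border} if the owners of its two adjacent gaps lie in different groups of depth $j$.

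For an inner cluster $C$, let $T_C$ be a tent of scale $\ell$ whose center is nearest to $x_C$. Then $T_C(x_C)\ge1/2$, the tent varies by at most $\lambda$ on $C$, and it vanishes on every other cluster.

In the next two lemmas, we fix $k$, work at scale $\ell=\ell_k$, and write $\rho=\lambda^{\ell+1}$. By \eqref{eq:close}, if $S$ has depth $k$ and $y<1$ is the answer to $\Cut_i(z,a)$ with $i\in S$, then
\begin{equation}\label{eq:cut}
|F_S(y)-F_S(z)-a|\le\rho/2.
\end{equation}

\begin{lemma}\label{lem:unseen}
Let $S$ be a group of depth $k$, and let $C$ be an inner cluster of time $t$ whose founder is not an answer by a member of $S$. Then $T_C$ is unseen at $(S,t+1)$.
\end{lemma}

\begin{proof}
No point of time less than $t$ lies in $C$. Hence, the only way for $T_C$ to be seen is that some $y\in C$ answers a query $\Cut_i(z,a)$ in round $t$, with $i\in S$. Suppose this happens. The founder precedes $y$ and has time $t$, so it is an answer in round $t$ by an agent outside $S$. Thus, $\Phi=F_S(x_C)-F_S(z)-a$ is a form at $(S,t)$. The tent $T_C$ is unseen at $(S,t)$, and $z\notin C$, so the load on $T_C$ is at least $1/2$. However, $|x_C-y|\le\rho$ and \eqref{eq:cut} give $|\Phi|\le2\rho$, contradicting Lemma~\ref{lem:generic}.
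\end{proof}

\begin{lemma}\label{lem:step}
Suppose a $k$-border exists, and let $t$ be the largest time of a $k$-border. Then some $(k+1)$-border has time at least $t+2$.
\end{lemma}

\begin{proof}
Suppose instead that every $(k+1)$-border has time at most $t+1$. Let $C^*$ be a $k$-border of time $t$. Its adjacent gaps belong to two different groups of depth $k$. Choose one of them, $S$, such that the founder of $C^*$ is not an answer by a member of $S$. Let $S'$ and $S''$ be the two halves of $S$.

We first express the lack of envy within $S$ as a small form. Let $V_S$ be the measure with distribution function $F_S$. A piece of $X$ has at most $P/2$ intervals, so by \eqref{eq:close}, $V_i$ and $V_S$ differ on it by at most $P\rho/4$ for $i\in S$. Since the envy is at most $\rho$, we get $|V_S(X_i)-V_S(X_j)|\le P\rho$ for all $i,j\in S$. Let $\varphi$ equal $|S''|$ on the cake held by $S'$, equal $-|S'|$ on the cake held by $S''$, and vanish elsewhere. Then
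\[
\left|\int\varphi\,dV_S\right|=\Bigl|\sum_{i\in S',\,j\in S''}\bigl(V_S(X_i)-V_S(X_j)\bigr)\Bigr|\le n^2P\rho/4.
\]
Now extend the value of $\varphi$ on each gap to the whole interval between the two neighboring founders. This changes $\varphi$ by at most $n$ on a set of length at most $P\rho$. The integral becomes
\[
\Phi_0=\sum_Cc_CF_S(x_C),\qquad\text{with}\quad|\Phi_0|\le n^2P\rho/4+3nP\rho/2\le n^2P\rho.
\]
Here $c_C$ is the value of $\varphi$ on the gap to the left of $C$ minus its value on the gap to the right, and a missing gap counts as $0$. We have $|c_C|\le n$, and we record three more facts.
\begin{itemize}
\item If $c_C\ne0$, then $C$ is a $(k+1)$-border or contains $0$ or $1$. Hence, its time is at most $t+1$.
\item If $c_C\ne0$ and $C$ has time $t+1$, then $C$ is inner and is not a $k$-border. It therefore separates $S'$ from $S''$, and $c_C=\pm|S|$. We call such a cluster \emph{late}.
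\item The coefficient $c_{C^*}$ is $\pm|S'|$ or $\pm|S''|$, so it is not a multiple of $|S|$.
\end{itemize}

\textsc{Case 1:} the founder of some late cluster $C$ is not an answer by a member of $S$. Then $t+1\le R$, and $\Phi_0$ is a form at $(S,t+2)$. By Lemma~\ref{lem:unseen}, $T_C$ is unseen there. The load on it is $c_CT_C(x_C)$, which is at least $1/2$ in absolute value. This contradicts Lemma~\ref{lem:generic}.

\textsc{Case 2:} the founder of every late cluster answers a query $\Cut_i(z,a)$ in round $t+1$ with $i\in S$. For each late cluster, replace $F_S(x_C)$ in $\Phi_0$ by $F_S(z)+a$. All points now have time at most $t$, and each point of the list is the position $z$ of at most one query. We therefore obtain a form $\Phi$ at $(S,t+1)$, and $|\Phi|\le2n^2P\rho$ by \eqref{eq:cut}.

Some of the points $z$ may lie in $C^*$, but each contributes a multiple of $|S|$. Hence, the coefficients of the points in $C^*$ still sum to a nonzero integer. Their absolute values sum to at most $nP$, so the load on $T_{C^*}$ is at least $1/2-nP\lambda\ge1/4$ in absolute value. By Lemma~\ref{lem:unseen}, this tent is unseen at $(S,t+1)$, and we again contradict Lemma~\ref{lem:generic}.
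\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show by induction that, for $k=1,\dots,h-1$, there is a $k$-border of time at least $2(k-1)$ at scale $\ell_k$.

Every agent values her piece at least $1/n-2\eps\ge1/(2n)$, so its length is at least $1/(3n)$. The clusters at scale $\ell_1$ span a total length of at most $P\lambda^2<1/(3n)$, so every agent owns a gap. Two consecutive gaps therefore belong to different groups of depth $1$, which gives a $1$-border.

Given the claim for $k$, Lemma~\ref{lem:step} yields a $(k+1)$-border $C$ of time at least $2k$ at scale $\ell_k$. If $k<h-1$, then $C$ splits at the finer scale $\ell_{k+1}$ into inner clusters, each of time at least $2k$. The owner's group of depth $k+1$ changes across $C$, so it changes across one of them. This completes the induction.

Applying Lemma~\ref{lem:step} with $k=h-1$ now gives a point of time at least $2h-2>R$, which is impossible. Hence, the protocol fails whenever the conclusion of Lemma~\ref{lem:generic} holds.
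\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

Our results locate the sequential part of envy-free cake cutting. Consider three requirements: no envy at all, no residue at all, and a number of queries bounded in terms of $n$. With randomness, we can meet any two of them in at most six rounds, while relaxing the third to a prescribed $\eps$ or to finiteness. Meeting all three takes $2\log_2n\pm O(1)$ rounds. In particular, the long chain of dominations in earlier protocols can be avoided.

We leave three questions. First, our protocols are randomized, and we use randomness to ensure that new cuts resemble the samples. An adversary facing a deterministic protocol can make every new cut atypical. We do not know whether a deterministic protocol can combine polynomially many queries with polylogarithmically many rounds.

Second, we have not optimized the number of queries, or the computation between rounds, which includes a search for bases of maximum volume. Can logarithmically many rounds be achieved with a query bound close to that of the best sequential protocols?

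Finally, our two bounds differ by four rounds. The last round of our bounded protocol only checks the result, so it can be omitted if a small probability of envy is acceptable. What is the exact number of rounds?

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem{Az} H. Aziz. A deterministic polynomial-query protocol for envy-free cake cutting. arXiv:2611.30002, 2026.

\bibitem{AM} H. Aziz and S. Mackenzie. A discrete and bounded envy-free cake cutting protocol for any number of agents. In \emph{FOCS}, 2016.

\bibitem{BBKP} E. Balkanski, S. Br\^anzei, D. Kurokawa, and A. D. Procaccia. Simultaneous cake cutting. In \emph{AAAI}, 2014.

\bibitem{BT} S. J. Brams and A. D. Taylor. An envy-free cake division protocol. \emph{American Mathematical Monthly}, 102(1), 1995.

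\bibitem{BPR} S. Br\^anzei, D. Paparas, and N. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738, 2020.

\bibitem{FH} A. Farhadi and M. Hajiaghayi. The query complexity of envy-free division: Cake, chores, and mixed resources. arXiv:2611.11424, 2026.

\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14, 1980.

\bibitem{HS} D. Halpern and N. Shah. Fair division with subsidy. In \emph{SAGT}, 2019.

\bibitem{MS} S. Mackenzie and M. Suzuki. Exact envy-free cake cutting with polynomial expected queries. arXiv:2610.28535, 2026.

\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

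\bibitem{Pr} A. D. Procaccia. Thou shalt covet thy neighbor's cake. In \emph{IJCAI}, 2009.

\bibitem{Ps} A. Psomas. Cutting a cake for human consumption: An elementary $n$-agent cake cutting protocol. arXiv:2610.30370, 2026.

\bibitem{RW} J. Robertson and W. Webb. \emph{Cake-Cutting Algorithms: Be Fair If You Can}. A K Peters, 1998.

\bibitem{YB} Q. Ye and Y. Bai. Cutting down the tower: Single-exponential envy-free cake cutting. arXiv:2609.05191, 2026.

\end{thebibliography}

\appendix
\section{Cut Points of the Output}\label{app:cuts}

Theorem~\ref{thm:lower} assumes a bound on the number of cut points in the output. We explain why this assumption is unnecessary for a protocol that makes at most $q$ queries and, on every profile, only ever returns complete envy-free allocations.

Consider a run on a profile with positive densities. The at most $2q$ positions named in or returned by its queries divide the cake into intervals. Inside each such interval $I$, choose a subinterval $I'$ of positive length that the output gives to a single agent, and modify the output by giving her all of $I$. The new allocation has at most $2q$ cut points, and we claim that it is envy-free.

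For $0<\theta<1$, consider the profile in which every agent keeps her value for each $I$, but spreads a fraction $1-\theta$ of it uniformly over $I'$ and the rest uniformly over $I$. This profile has positive densities and gives the same answers, so the original output is envy-free for it. As $\theta\to0$, its values for the original pieces converge to the true values of the modified pieces, which proves the claim. Theorem~\ref{thm:lower} therefore applies to the modified protocol, with $2q$ in place of $q$.

\end{document}
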